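\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\set}{\mathcal}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Id}{I_{\mathrm d}}
\newcommand{\Ih}{I_{\mathrm h}}
\newcommand{\Ld}{L_{\mathrm d}}
\newcommand{\Lh}{L_{\mathrm h}}
\newcommand{\id}{\imath_{\mathrm d}}
\newcommand{\ih}{\imath_{\mathrm h}}
\newcommand{\Hb}{H_{\mathrm b}}
\newcommand{\Pe}{P_{\mathrm e}}

\begin{document}
\title{The Second-Order Coding Rate of Regular State-Dependent Channels
with a Rate-Limited Cribbing Helper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rate-limited helper sees the IID state of a finite-alphabet memoryless
channel causally, cribs the past inputs, and assists the encoder. The
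cribbing may be noisy, provided that the channel output is a physically
degraded version of what the helper knows. At any fixed error
probability, the number of bits that $n$ uses of such a channel can
convey is shown to lie between $nC-O(\sqrt{n\log n})$ and
$nC+O(\sqrt n)$. Under a regularity condition on the optimization that
defines the capacity $C$, the $\sqrt n$ term is determined exactly. It
is the value of a Gaussian control problem, and it yields a
single-letter formula for the dispersion.
\end{abstract}

\section{Introduction}

A helper for a state-dependent channel is called causal if the
assistance $T_i$ that it gives the encoder at time $i$ does not depend
on future states. It is rate limited if $T_i$ must lie in a prescribed
finite set $\set T$. When $\set T$ is large enough to describe the
state, the problem is the one solved by Shannon \cite{Shannon}. Smaller
sets were studied by Lapidoth and Wang \cite{LW}, who showed that it
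then matters whether the helper knows the message.

A helper that does not know the message can learn about it by observing
the past channel inputs, that is, by cribbing in the sense of Willems
and van der Meulen \cite{WvdM}. Lapidoth and Steinberg \cite{LS} proved
that the capacity is then
\begin{equation}\label{eq:LS}
\max\min\bigl\{I(UV;Y),\,I(U;X|VT)\bigr\},
\end{equation}
with the maximum taken over laws
$P_SP_{UV}P_{T|VS}P_{X|UVT}W_{Y|XS}$. Their proof combines block-Markov
coding with Fano's inequality, and it does not say how fast
\eqref{eq:LS} can be approached.

For a channel without a helper, the correction to $nC$ is known up to
$o(\sqrt n)$ \cite{Strassen,PPV}. Three things stand in the way of such
a result here:
\begin{enumerate}
\item In the usual analysis, a block-Markov code with $B$ equal
sub-blocks gives up one sub-block and pays a square-root penalty in each
of the others. The sum $n/B+\sqrt{nB}$ is at least of order $n^{2/3}$.
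\item Both terms in \eqref{eq:LS} can be active, so the fluctuations at
the helper and at the decoder both count.
\item The helper sees part of the randomness that affects the decoder,
and it can react to it.
\end{enumerate}

Here we determine the $\sqrt n$ term, at every error probability, for
every channel that is \emph{regular} in the sense of
Section~\ref{sec:main}. The capacity-achieving distribution need not be
unique, and neither need its information variance. The cribbing may be
noisy as long as a degradedness condition holds. For channels that are
not regular we do not determine the second-order term, and we show only
that it is $O(\sqrt{n\log n})$. We also compute the capacity of the
example in \cite{LS}, which was placed there between $5/3$ and $2$ bits.

Once strategies are regarded as inputs, our channel becomes a physically
degraded relay channel in which the source sees a function of what the
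relay knows. Our capacity formula is accordingly that of Cover and
El~Gamal \cite{CEG}, and the strong converse can also be deduced from
the cut-set theorem of Fong and Tan \cite{FT1}. The contribution lies in
the second-order term. For the Gaussian degraded relay channel, upper
and lower bounds on that term appear in \cite{FT2}.

We borrow several ideas. Sequential threshold decoding is taken from
\cite{PPV2}. Trading one rate constraint against another by slightly
perturbing the input law appears in \cite{ST}. Adapting the information
variance to the past (``timid/bold coding''), and analyzing this by
stochastic control, is due to Wagner, Shende, and Altu\u{g} \cite{WSA}.

\section{Problem Statement and Main Result}\label{sec:main}

All alphabets are finite, $|\set T|\ge2$, and logarithms are to base
two. The states $\{S_i\}$ are IID $\sim P_S$. Given the input $x$, the
state $s$, and the assistance $t$, a memoryless channel produces the
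output $y$ and the cribbed symbol $z$ with probability
\begin{equation}\label{eq:deg}
W_{Z|XS}(z|x,s)\,W_{Y|ZST}(y|z,s,t).
\end{equation}
This factorization is the degradedness condition, and we assume it
throughout. The model of \cite{LS} is the case where $Z=X$ and the
second factor does not depend on $t$. Also covered are assistance that
reaches the decoder, and arbitrary noisy cribbing by a helper that is
fed back the output (append $Y$ to $Z$).

A blocklength-$n$ code consists of mappings
\[
T_i=h_i(Z^{i-1},S^i),\qquad X_i=f_i(M,T^i),\qquad i=1,\dots,n,
\]
and a decoder that guesses the uniformly drawn message $M$ from $Y^n$.
Let $M^*(n,\epsilon)$ be the largest number of messages in a code whose
average error probability $\Pe$ is at most $\epsilon$.

Let $\set A$ be the set of pairs $a=(u,v)$ of strategies
$u\colon\set T\to\set X$ and $v\colon\set S\to\set T$, and let $O=(S,Z)$
be the helper's observation. Setting $T=v(S)$ and $X=u(T)$ defines a
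channel
\begin{equation}\label{eq:Gamma}
\Gamma(o,y|a)=\Gamma(o|a)\,\Gamma(y|o,v).
\end{equation}
For $A=(U,V)\sim P$ and $\mu\in[0,1]$, put
\[
\Id(P)=I(UV;Y),\qquad \Ih(P)=I(U;O|V),\qquad I_\mu=\mu\Id+(1-\mu)\Ih .
\]
These are concave in $P$. With $g(\mu)=\max_PI_\mu(P)$, the minimax
theorem gives
\begin{equation}\label{eq:C}
C\triangleq\max_P\min\{\Id(P),\Ih(P)\}=\min_{\mu\in[0,1]} g(\mu).
\end{equation}
Let $\Pi$ be the set of maximizers in \eqref{eq:C}. We call the channel
\emph{regular} if $C>0$ and one of the following holds:
\begin{itemize}
\item[(i)] some $P^\circ\in\Pi$ has $\Id(P^\circ)\ne\Ih(P^\circ)$;
\item[(ii)] $g$ has a unique minimizer, and it lies in $(0,1)$.
\end{itemize}
The minimizer of $g$ is unique also in Case~(i): it is $1$ if
$\Ih(P^\circ)>C$ and $0$ if $\Id(P^\circ)>C$. In both cases we denote it
by $\lambda$.

Define the information densities
\begin{equation}\label{eq:dens}
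\id^P=\log\frac{\Gamma(Y|A)}{P_Y(Y)},\qquad
\ih^P=\log\frac{\Gamma(O|A)}{P_{O|V}(O|V)},\qquad
\imath_\mu^P=\mu\,\id^P+(1-\mu)\,\ih^P .
\end{equation}
For a regular channel, split $\nu(P)=\Var(\imath^P_\lambda)$ into the
part that the helper can see once it has decoded and the part that it
cannot:
\[
\nu'(P)=\Var\bigl(\E[\imath_\lambda^P|A,O]\bigr),\qquad
\nu''(P)=\E\bigl[\Var(\imath_\lambda^P|A,O)\bigr].
\]

A \emph{plan} with $q$ stages consists of random PMFs
$\pi_1,\dots,\pi_q$ on $\set A$ and standard Gaussians
$\xi_1,\dots,\xi_{q+1}$, where each $\xi_j$ is independent of
$(\pi^j,\xi^{j-1})$. (We read $\pi^{q+1}$ as $\pi^q$.) Thus $\pi_j$ may
be chosen after $\xi^{j-1}$ has been seen. A realization of the plan is
\emph{feasible} if
\begin{equation}\label{eq:feas}
\sum_{l\le j}\Ih(\pi_l)+\sum_{l>j}\Id(\pi_l)\ge qC,\qquad j=0,\dots,q,
\end{equation}
and its \emph{payoff} is
\begin{equation}\label{eq:payoff}
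\Xi=\sum_{j=1}^q\sqrt{\frac{\nu'(\pi_j)}{q}}\;\xi_j
+\sqrt{\sum_{j=1}^q\frac{\nu''(\pi_j)}{q}}\;\xi_{q+1}.
\end{equation}
Allowing any number of stages, define
\[
r^*(\epsilon)=\sup\bigl\{r:\ \text{some plan has }
\Pr[\text{feasible},\ \Xi\ge r]>1-\epsilon\bigr\}.
\]
This is finite, because constant plans in $\Pi$ are feasible and
$\E[\Xi^2]$ is bounded over all plans.

\begin{theorem}\label{th:main}
Let $0<\epsilon<1$. Every channel of the form \eqref{eq:deg} satisfies
\begin{equation}\label{eq:all}
nC-O\bigl(\sqrt{n\log n}\bigr)\le\log M^*(n,\epsilon)\le nC+O(\sqrt n),
\end{equation}
so its capacity is $C$ and the strong converse holds. If the channel is
regular, then
\begin{equation}\label{eq:main}
\log M^*(n,\epsilon)=nC+r^*(\epsilon)\sqrt n+o(\sqrt n).
\end{equation}
\end{theorem}

Let $\nu_{\min}$ and $\nu_{\max}$ be the extreme values of $\nu$ on
$\Pi$, and let $\Phi$ be the standard Gaussian distribution function.

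\begin{corollary}\label{cor}
For a regular channel of the form \eqref{eq:deg}:
\begin{enumerate}
\item If $\nu_{\min}=\nu_{\max}$, then
$r^*(\epsilon)=\sqrt{\nu_{\min}}\,\Phi^{-1}(\epsilon)$.
\item The dispersion, in the sense of \cite{PPV}, is
$\lim_{\epsilon\downarrow0}r^*(\epsilon)^2/(2\ln(1/\epsilon))=\nu_{\min}$.
\item If $\nu_{\min}<\nu_{\max}$ and $\nu'(P)>0$ for some $P\in\Pi$,
then $r^*(1/2)>0$. Constant plans, which yield $0$ at $\epsilon=1/2$,
are then suboptimal.
\end{enumerate}
\end{corollary}

Both statements are proved in Section~\ref{sec:proof}.

\begin{remark}
Irregularity is exceptional in the following sense. If $C>0$ and $Y$ is
erased with probability $\theta$, then the resulting channel is regular
for all but countably many $\theta\in[0,1)$. Indeed, erasures multiply
$\Id$ by $1-\theta$ and leave $\Ih$ unchanged. As $\theta$ varies, the
optimum in \eqref{eq:C} therefore moves injectively along the boundary
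of the convex set $\bigcup_P\{(x,y):x\le\Id(P),\,y\le\Ih(P)\}$.
Regularity can fail only at one of the countably many corners, or where
the horizontal or the vertical part of this boundary ends.
\end{remark}

\begin{remark}
In the model of \cite{LS} we have $\Ih=H(X|VT)=I(U;X|VT)$, so
\eqref{eq:C} expresses \eqref{eq:LS} as a concave program. Some
maximizer uses at most $|\set S|(|\set X|-1)+2$ values of $v$, each with
at most $|\set T|(|\set X|-1)+1$ values of $u$. This improves the
cardinality bounds of \cite{LS}. To obtain it, first minimize each
$H(Y|U,V=v)$ over $P_{U|V=v}$ with $P_{X|T,V=v}$ fixed. Then maximize
$\Ih$ over $P_V$ with $P_{X|S}$ and $H(Y|UV)$ fixed. Both are linear
programs, and their basic solutions have supports of the stated sizes.
\end{remark}

\section{Example}

We return to \cite[Example~7]{LW}, which is also the example of
\cite{LS}, and add erasures. The state $S=(S^{(0)},S^{(1)})$ consists of
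two independent fair bits, the input is a pair of bits $X=(J,E)$, the
assistance is one bit, and $Z=X$. The output $Y$ is
\[
\tilde Y=\bigl(J,\;E\oplus S^{(J)}\bigr)
\]
erased with probability $\theta\in[0,1/2)$. Write $\bar\theta=1-\theta$,
let $\Hb$ be the binary entropy function, and let $p$ be the unique root
in $(0,1/2)$ of $1+\Hb(p)=\bar\theta(2-p)$. We show that the channel is
regular and that
\begin{equation}\label{eq:ex}
C=\bar\theta(2-p),\qquad
\lambda=\frac{\Hb'(p)}{\bar\theta+\Hb'(p)},\qquad
\nu_{\min}=\nu_{\max}=\lambda^2\theta\bar\theta(4-3p).
\end{equation}

Let $p_v=H(\tilde Y|U,V=v)$ and $\bar H(x)=\Hb(\min\{x,1/2\})$. We claim
that
\begin{equation}\label{eq:ex1}
H(X|T,V=v)\le1+\bar H(p_v).
\end{equation}
If $v(S)$ is $S^{(j)}$ or its complement, this follows from
\[
p_v\ge H(\tilde Y|U,T,V=v)=\Pr[J\ne j\,|\,V=v].
\]
Any other $v$ is constant, reveals the parity, or singles out one state.
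Then $p_v\ge H(\tilde Y|U,T,V=v)\ge\frac34\Hb(\frac13)>\frac12$, and
\eqref{eq:ex1} is trivial. By concavity, with $x=\E[p_V]$,
\[
\Id\le\bar\theta(2-x),\qquad \Ih\le1+\bar H(x).
\]
For each $x\le1/2$ both bounds are attained together: draw $j$
uniformly, let $T=S^{(j)}$, let $J$ differ from $j$ with probability
$x$, and let $E$ be the sum of $T$ and a fair bit. This gives $C$. If
$\mu$ minimizes $g$, then $p$ maximizes
$\mu\bar\theta(2-x)+(1-\mu)(1+\Hb(x))$ over $[0,1/2]$. Differentiating
gives $\mu=\lambda$, so the channel is regular.

For $P\in\Pi$, all of the above inequalities are equalities. Hence
$\tilde Y$ is uniform, and every $v$ in use has $p_v=p$ and reveals some
$S^{(j)}$. Given $(T,V)$, the bit $J$ differs from $j$ with probability
$p$, and $E$ is an independent fair bit. Moreover, $\tilde Y$ is
independent of $T$ given $A$, so $J$ is a function of $A$. Thus $\ih^P$
is a function of $A$. The density $\id^P$ is $0$ on an erasure;
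otherwise it is $2$ if $J=j$ and $1$ if $J\neq j$. Since
$\E[\imath^P_\lambda|A]$ is constant (Lemma~\ref{lem:dual} ahead), we
obtain $\nu(P)=\lambda^2\theta\bar\theta\,(4(1-p)+p)$. This proves
\eqref{eq:ex}.

The channel of \cite{LS} has $\theta=0$. Its capacity is thus
$2-p\approx1.7729$ bits, where $\Hb(p)=1-p$, and its dispersion is zero.

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}

\subsection{Preliminaries}

From now on $s$ and $t$ denote times, and $P^*$ is a fixed member of
$\Pi$. Since $I_\lambda\le C$, the cases $j=0$ and $j=q$ of
\eqref{eq:feas} show that feasibility implies
\begin{equation}\label{eq:tight}
I_\lambda(\pi_j)=C\quad\text{for all }j.
\end{equation}
The densities \eqref{eq:dens} are almost surely at most
$\log(1/P(A))+O(1)$ in absolute value. Hence $\nu'$ and $\nu''$ are
continuous on the whole simplex.

Delete the letters $y$ and $o$ that no $a$ can produce. Under every $v$,
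each remaining $o$ can be produced by some constant $u$. A
\emph{reference} is a pair $Q=(Q_Y,Q_{O|V})$ with positive entries.
Define $\id^Q,\ih^Q,\imath_\mu^Q$ by putting $Q$ in the denominators of
\eqref{eq:dens}, and let $d_\mu(a,Q)=\E[\imath_\mu^Q|A=a]$. Then
\begin{equation}\label{eq:golden}
d_\mu(P,Q)\triangleq\sum_aP(a)\,d_\mu(a,Q)
=I_\mu(P)+\mu D(P_Y\|Q_Y)+(1-\mu)D(P_{O|V}\|Q_{O|V}|P_V),
\end{equation}
so $I_\mu(P)=\inf_Qd_\mu(P,Q)$.

\begin{lemma}\label{lem:dual}
For any channel and any minimizer $\lambda$ of $g$, some reference $Q^*$
has $d_\lambda(a,Q^*)\le C$ for all $a$. Write
$\imath^*=\imath_\lambda^{Q^*}$. If $I_\lambda(P)=C$, then under $P$ we
have $\imath_\lambda^P=\imath^*$ and $\E[\imath^*|A]=C$ almost surely.
\end{lemma}
\begin{proof}
By \eqref{eq:golden} and the minimax theorem,
\begin{equation}\label{eq:gdual}
g(\mu)=\inf_Q\max_ad_\mu(a,Q).
\end{equation}
Now $d_\mu(a,Q)$ is a weighted sum of two relative entropies. The bound
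$\max_ad_\mu(a,Q)\le g(\mu)+1$ therefore keeps the entries of each
component of $Q$ of positive weight away from zero. It does so uniformly
over $\mu$ in any compact subset of $(0,1)$. A component of weight zero
may be taken uniform. The infimum is thus attained, which gives $Q^*$.
If $I_\lambda(P)=C$, then $d_\lambda(P,Q^*)=C$ and the weighted relative
entropies in \eqref{eq:golden} vanish. This gives the rest.
\end{proof}

Consequently, on the convex set $\{I_\lambda=C\}$ the functions $\nu'$
and $\nu''$ agree with the linear functions
\[
\bar\nu'(P)=\sum_aP(a)\Var\bigl(\E[\imath^*|A,O]\bigm|A=a\bigr),\qquad
\bar\nu''(P)=\sum_aP(a)\,\E\bigl[\Var(\imath^*|A,O)\bigm|A=a\bigr].
\]

The next lemma lets us shift information between the decoder and the
helper at little cost.

\begin{lemma}\label{lem:tilt}
In Case~(ii) there are $\rho\in(0,1]$ and $c>0$ such that, for every
real $x$, some PMF $P^{(x)}$ satisfies
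\[
\Id(P^{(x)})\ge C-(1-\lambda)x-c|x|^{1+\rho},\qquad
\Ih(P^{(x)})\ge C+\lambda x-c|x|^{1+\rho}.
\]
\end{lemma}
\begin{proof}
We use the {\L}ojasiewicz inequality \cite[Thm.~6.4]{BM}: if $F$ and $G$
are subanalytic functions with a common domain and compact graphs, and
$G$ vanishes wherever $F$ does, then $|F|\ge c_0|G|^\alpha$ for some
$c_0,\alpha>0$.

Let $\mu$ range over a compact interval in $(0,1)$ with $\lambda$ in its
interior. Let $Q$ range over a compact polytope of references that
contains a minimizer of \eqref{eq:gdual} for each such $\mu$. The
function $F=\max_ad_\mu(a,Q)-C$ is a maximum of finitely many analytic
functions. Since $F\ge g(\mu)-C$, it vanishes only where $G=\mu-\lambda$
does. Applying the inequality and minimizing over $Q$ gives
$g(\mu)\ge C+c_0|\mu-\lambda|^\alpha$. We may assume $\alpha\ge2$ and,
after decreasing $c_0$, that this holds on all of $[0,1]$. By the
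minimax theorem,
\[
\max_P\min\{\Id+(1-\lambda)x,\ \Ih-\lambda x\}
=\min_\mu\{g(\mu)+x(\mu-\lambda)\}\ge C-c|x|^{\alpha/(\alpha-1)}.
\]
Take $\rho=1/(\alpha-1)$.
\end{proof}

\begin{lemma}\label{lem:cont}
The nondecreasing function $r^*$ is right-continuous on $(0,1)$.
\end{lemma}
\begin{proof}
Fix $x>0$, let $\zeta>0$ be small, and let $r<r^*(\epsilon+\zeta)$. Some
plan is feasible with payoff at least $r$ on an event of probability
exactly $1-\epsilon-\zeta$. Change the measure, by a density that is
constant on this event and on its complement, so that the event has
probability $1-\epsilon+\zeta$. The relative entropy of the new measure
with respect to the old one is $O(\zeta^2)$.

Under the new measure, let $F_j$ be the conditional distribution
function of $\xi_j$ given $(\pi^j,\xi^{j-1})$, and put
$\tilde\xi_j=\Phi^{-1}(F_j(\xi_j))$. Then $(\pi^q,\tilde\xi^{q+1})$ is a
plan. Talagrand's inequality \cite{Tal} says that the monotone coupling
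of a law on $\mathbb R$ with the standard Gaussian has mean squared
difference at most twice their relative entropy in nats. With the chain
rule, it gives $\E\sum_j(\xi_j-\tilde\xi_j)^2=O(\zeta^2)$.

By Cauchy--Schwarz, the two payoffs have mean squared difference
$O(\zeta^2)$, with a constant that does not depend on the plan. The new
plan is therefore feasible with payoff at least $r-x$ with probability
at least $1-\epsilon+\zeta-O(\zeta^2/x^2)$. Hence
$r^*(\epsilon)\ge r^*(\epsilon+\zeta)-x$ for small $\zeta$.
\end{proof}

\subsection{Direct Part}

As in \cite{LS}, we superpose fresh information on what the helper has
already decoded. Our sub-blocks, however, have random lengths. Each ends
as soon as the helper can decode it, and the helper reports this by
inserting a flag into the assistance. The decoder searches over all
possible reports. A sub-block then costs only $O(\log n)$ channel uses
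and $O(\log n)$ bits.

We first describe an idealized process that the code will imitate. Fix
integers $0=k_0<\dots<k_B=K$ and put $\ell_b=k_b-k_{b-1}$. Fix a finite
set $\set P$ of PMFs on $\set A$, a set of $q\ge0$ \emph{scheduled
times}, and positive integers $n_0,n_1,\gamma$ with
$2^\gamma>2n_0|\set P|$. Put $\bar B=B+q$.

Given the past and a random seed $\Omega$, Step~$i$ draws
$(A_i,O_i,Y_i)\sim P_i\Gamma$, where $P_i\in\set P$. Let $\Ld(s,t)$,
$\Lh(s,t)$, and $L_\lambda(s,t)$ be the sums of $\id^{P_i}$,
$\ih^{P_i}$, and $\imath_\lambda^{P_i}$ over $s<i\le t$. Put $\tau_0=0$
and
\[
\tau_b=\min\{t>\tau_{b-1}:\Lh(\tau_{b-1},t)\ge\ell_b+\gamma\},
\qquad b=1,\dots,B.
\]
Sub-block~$b$ comprises the steps in $(\tau_{b-1},\tau_b]$, and
Sub-block~$B+1$ comprises all later steps.

The PMF $P_{i+1}$ may depend on $\Omega$, on the times $\tau_b\le i$,
and on those $(A_s,O_s)$ for which $s\le i-n_1$ or $s$ lies in a
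completed sub-block. It must equal $P_i$ unless $i$ is scheduled or ends
a sub-block. Let $\set G$ be the event that $\tau_B<n_0$, that
Sub-blocks $1,\dots,B$ each last at most $n_1$ steps, and that
\begin{equation}\label{eq:test}
\Ld(\tau_b,n_0)\ge K-k_{b-1}+(\bar B+1)\gamma,\qquad b=1,\dots,B.
\end{equation}

\begin{lemma}\label{lem:code}
There is a code with $2^K$ messages, blocklength $N=n_0+2\bar B\gamma$,
and $\Pe\le\Pr(\set G^c)+(2B+N)2^{-\gamma}$.
\end{lemma}

The next three subsections prove this lemma.

\subsubsection{Code Construction}
Split the message into sub-messages $m_1,\dots,m_B$ of
$\ell_1,\dots,\ell_B$ bits, and let $m_{B+1}$ be empty. Independently
for every $b\le B+1$, $P\in\set P$, step $i$, and prefix $m^{b-1}$, draw
$v_{b,P,i}(m^{b-1})\sim P_V$. Given this symbol, draw $u_{b,P,i}(m^b)$
from $P_{U|V}$, independently for every $m_b$. For every channel use
$s\le N$, draw an independent uniform \emph{flag}
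$F_s\in\set T^\gamma$. These objects and $\Omega$ are known to all
parties.

\subsubsection{Operation of the Code}
The channel uses are divided into $n_0$ data steps, interruptions, and
final padding. In Data Step~$i$ of Sub-block~$b$, the helper applies
$v_{b,P_i,i}$ indexed by the prefix it has decoded, and the encoder
applies $u_{b,P_i,i}(m^b)$. If $b\le B$, the helper accumulates
$\ih^{P_i}$ over the sub-block for every candidate for $m_b$. When a sum
reaches $\ell_b+\gamma$, it accepts that candidate and ends the
sub-block.

After each data step $i<n_0$ that is scheduled or ends a sub-block, the
helper interrupts. If the next channel use is $s$, it sends $F_s$. It
then sends $\gamma$ symbols that specify $P_{i+1}$ and whether the
sub-block has ended. It discards what it observes during the
interruption. The encoder, for its part, watches for a position $s$
after the previous interruption at which the assistance spells $F_s$. On
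finding one, it sets its step counter back by $\gamma$, reads the next
$\gamma$ symbols, and resumes.

Consider the \emph{genie-aided run}, in which the helper acts on the
true message and the encoder reacts only to true flags. Its data steps
follow the idealized process and are independent of the flags. The whole
run involves no codewords other than those of the true message. On
$\set G$, a helper that has decoded correctly so far can compute
$P_{i+1}$, because every step $s\le i-n_1$ lies in a completed sub-block
or in Sub-block~$B+1$. So on $\set G$ the actual run agrees with the
genie-aided one, unless one of two events occurs in the latter.

The first is that a wrong candidate reaches the threshold. Given the
genie-aided run, the factors $2^{\ih}$ of a wrong candidate are
independent and of mean one. By the maximal inequality for nonnegative
martingales, their running product reaches $2^{\ell_b+\gamma}$ with
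probability at most $2^{-\ell_b-\gamma}$. Summing over candidates and
sub-blocks gives $B2^{-\gamma}$.

The second is a false flag. Whether an interruption starts at $s$ does
not depend on the flags. If none does, the assistance is independent of
$F_s$. Summing over $s$ gives $N2^{-\gamma}$.

\subsubsection{Decoding}
A \emph{transcript} lists the data steps at which the interruptions
occur, together with their contents. There are at most
$(2n_0|\set P|+1)^{\bar B}\le2^{\bar B\gamma}$ transcripts. A message
and a transcript with $B$ completed sub-blocks determine the positions
of the data steps, the times $\tau_b$, and all $P_i$ and $A_i$. The
decoder looks for such a pair that passes all the tests \eqref{eq:test},
and outputs its message.

In the genie-aided run the true pair passes on $\set G$. Consider a
message that first differs from the true one in Sub-message~$b$; there
are fewer than $2^{K-k_{b-1}}$ of these. Its symbols $u$ and $v$ in
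Sub-blocks $b+1,\dots,B+1$ are independent of the run. For any fixed
transcript, its $2^{\Ld(\tau_b,n_0)}$ thus has mean at most one. By
Markov's inequality it passes Test~$b$ with probability at most
$2^{-(K-k_{b-1})-(\bar B+1)\gamma}$. Summing over messages, transcripts,
and $b$ gives $B2^{-\gamma}$. Fixing a good realization of the
codewords, the flags, and $\Omega$ proves Lemma~\ref{lem:code}.

\subsubsection{Arbitrary Channels}
Assume $C>0$, since otherwise the lower bound in \eqref{eq:all} is
trivial. In the rest of the direct part, $n$ is large and
$\gamma=\lceil(2|\set A|+3)\log n\rceil$. The last term in
Lemma~\ref{lem:code} will then vanish.

Suppose that the densities are bounded in absolute value by $\Lambda$.
By Azuma's inequality and a union bound, there is a constant $c$ such
that, with probability $1-o(1)$,
\begin{equation}\label{eq:conc}
\Bigl|L_\bullet(s,t)-\sum_{s<i\le t}I_\bullet(P_i)\Bigr|
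\le c\Lambda\sqrt{(t-s)\log n},\qquad
0\le s<t\le2n,\quad\bullet\in\{\mathrm d,\mathrm h\}.
\end{equation}
The definition of $\tau_b$ gives
\begin{equation}\label{eq:over}
\Lh(0,\tau_b)\ge k_b,\qquad
\Lh(0,t)\le k_b+B(\gamma+\Lambda)\quad\text{for }t\le\tau_b.
\end{equation}

Take $P_i=P^*$ throughout, so that $\Lambda=O(1)$. Let $q=0$,
$K=\lfloor nC\rfloor$, and $\Delta=\lceil\sqrt{n\log n}\rceil$. Use
$B=O(n/\Delta)$ sub-messages of at most $\Delta$ bits each, so that
$B\gamma=O(\Delta)$. Applying \eqref{eq:conc} and \eqref{eq:over} at
$t=\min\{\tau_b,2n\}$ gives $C\tau_b\le k_b+O(\Delta)$. With
$n_0=n_1=n+c'\Delta$, it follows that
\[
\Ld(\tau_b,n_0)\ge K-k_b+c'C\Delta-O(\Delta).
\]
For a large integer $c'$, the event $\set G$ thus occurs whenever
\eqref{eq:conc} does. Since $N=n+O(\Delta)$, the lower bound in
\eqref{eq:all} follows, with padding for intermediate blocklengths.

\subsubsection{Regular Channels}
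Let $r<r'<r^*(\epsilon)$. Fix a $q$-stage plan that, with probability
exceeding $1-\epsilon$, is feasible with payoff at least $r'$. Let $n$
be a multiple of $q$, let $K=\lfloor nC+r\sqrt n\rfloor$, and let
$R=K/n$. Take $\rho$ from Lemma~\ref{lem:tilt} in Case~(ii) and $\rho=1$
in Case~(i). Put
\[
\omega=\frac1{\log n},\qquad \eta=n^{-1/(2+\rho)},\qquad
\eta'=\omega^2\eta,\qquad n_0=n+\lceil\omega\sqrt n\rceil,\qquad
n_1=\lceil\eta n\rceil .
\]
The symbols $\lesssim$, $\gtrsim$, and $\approx$ will denote relations
that hold up to an \emph{additive} error $\eta^{-1}(\log n)^{O(1)}$,
uniformly in all indices. Such errors are $o(\omega\sqrt n)$. Note that
$n\eta^{1+\rho}\approx0$, $\eta n_1\approx0$, and $|R-C|\le\eta'$.

The sub-messages are short at both ends of the message:
\[
\ell_b=1+\bigl\lfloor\eta'\min\{k_{b-1},K-k_{b-1}\}\bigr\rfloor.
\]
Here $k_b$ grows geometrically until it passes $K/2$, and then $K-k_b$
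shrinks geometrically to zero. Hence $B=O((\log n)/\eta')\approx0$.
Also,
\begin{equation}\label{eq:ell}
\ell_b\le2+2\eta'\min\{k_b,K-k_b\}.
\end{equation}

\emph{Choice of the PMFs.}
The scheduled times are $t_j=jn/q$ for $j=1,\dots,q$, and $t_0=0$. At
time $t_{j-1}$ the helper generates $\pi_j$, as described below. Write
$\pi(i)=\pi_j$ for $t_{j-1}<i\le t_j$, and $\pi(i)=P^*$ for $i>n$. In
Case~(i) let $P^+=P^-=P^\circ$. In Case~(ii) let $P^\pm=P^{(x)}$ with
$x=\pm3\eta/(\lambda\omega)$. The PMF $P_i$ is
\[
(1-\omega)\,\pi(i)+\omega P^\pm
\]
rounded, with error $O(n^{-2})$, to a PMF whose entries are positive
multiples of $n^{-2}$. The rounding changes $\Id$ and $\Ih$ by $o(1/n)$.
It ensures that $|\set P|\le n^{2|\set A|}$ and $\Lambda=O(\log n)$.

The sign steers the helper's information along a target path. For
$t\le n$ define
\[
w(t)=\min\{t,n-t\},\qquad
\varphi(t)=(1-\omega)\sum_{i\le t}\bigl(\Ih(\pi(i))-C\bigr),\qquad
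e(t)=\Lh(0,t)-Rt-\varphi(t)-\eta w(t).
\]
Sub-block~$b+1$ uses $P^-$ if $\tau_b\le n$ and $e(\tau_b)\ge0$, and it
uses $P^+$ otherwise.

\emph{Simulating the plan.}
The helper draws $\pi_j$ from its conditional law under the plan given
$(\pi^{j-1},\xi^{j-1})$. To obtain $\xi_j$ it forms
\[
\Sigma_j=\sqrt{q/n}\sum_{t_{j-1}<i\le t_j-n_1}
\bigl(\E[\imath_\lambda^{P_i}|A_i,O_i]-I_\lambda(P_i)\bigr),
\]
where the expectation is over $Y_i$ only. It then applies the randomized
quantile transform that maps the conditional law of $\Sigma_j$, given
$\pi_j$ and the past up to $t_{j-1}$, to the standard Gaussian. Each of
these operations uses a fresh component of $\Omega$. Thus
$(\pi^q,\xi^q)$ has exactly the law of the plan, and $P_{i+1}$ depends
only on what is permitted.

The summands of $\Sigma_j$ are martingale differences of size
$O(\log n)$. Their conditional variances are
$\nu'(P_i)=\nu'(\pi_j)+o(1)$, uniformly. The martingale central limit
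theorem \cite[Cor.~3.1]{HH} therefore applies along any sequence of
pasts for which $\pi_j$ converges. By compactness, the L\'evy distance
from the conditional law of $\Sigma_j$ to $\set N(0,\nu'(\pi_j))$ tends
to zero uniformly. Hence $\Sigma_j-\sqrt{\nu'(\pi_j)}\,\xi_j\to0$ in
probability. The $qn_1=o(n)$ omitted steps contribute a variance of
$o(n)$.

Given $(\Omega,A^n,O^n)$, the remainders
$\imath_\lambda^{P_i}-\E[\imath_\lambda^{P_i}|A_i,O_i]$ are independent
and centered. By the law of large numbers for martingales, the average
of their variances differs from $q^{-1}\sum_j\nu''(\pi_j)$ by a term
that vanishes in probability. One more quantile transform, used only in
the analysis, thus yields an independent $\xi_{q+1}$ for which
\begin{equation}\label{eq:clt}
\frac1{\sqrt n}\Bigl(L_\lambda(0,n)-\sum_{i\le n}I_\lambda(P_i)\Bigr)-\Xi
\to0\quad\text{in probability.}
\end{equation}
On a feasible realization, \eqref{eq:tight}, concavity, and (in
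Case~(ii)) Lemma~\ref{lem:tilt} give
\begin{equation}\label{eq:psi}
C-\psi\le I_\lambda(P_i)\le C,
\end{equation}
where $\psi=\eta^{1+\rho}(\log n)^{O(1)}$, so that $n\psi\approx0$.

Consider the event that the realization is feasible, that
\eqref{eq:conc} holds, and that $L_\lambda(0,n)\ge K$. By \eqref{eq:clt}
and \eqref{eq:psi}, the limit inferior of its probability exceeds
$1-\epsilon$. We show that $\set G$ occurs on this event.

\emph{Basic estimates.}
By the inequality of the means, the right side of \eqref{eq:conc} is
$\lesssim\eta'(t-s)$. Since $\Ih(P_i)\ge\omega C/2$, any $n_1$
consecutive steps before time $2n$ increase $\Lh$ by at least
$\omega Cn_1/4$. This exceeds $\ell_b+\gamma=O(\omega^2n_1)$. So up to
time $2n$, none of Sub-blocks $1,\dots,B$ lasts more than $n_1$ steps.

Next apply \eqref{eq:conc} and \eqref{eq:psi} to the shorter of the
intervals $(0,t]$ and $(t,n]$, and use $L_\lambda(0,n)\ge Rn$ for the
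longer one. For all $t\le n$ this gives
\begin{equation}\label{eq:J}
L_\lambda(0,t)\gtrsim Rt-2\eta'w(t),\qquad
L_\lambda(t,n)\gtrsim R(n-t)-2\eta'w(t).
\end{equation}
Finally, linear interpolation in \eqref{eq:feas} gives
\begin{equation}\label{eq:feast}
\sum_{i\le t}\Ih(\pi(i))+\sum_{t<i\le n}\Id(\pi(i))\ge nC,
\qquad 0\le t\le n.
\end{equation}
We claim that $\Lh(0,n)\gtrsim K$ and that
\begin{equation}\label{eq:claim}
\Lh(0,t)+\Ld(t,n)\gtrsim K+\tfrac12\eta w(t),
\qquad t\le\min\{\tau_B,n\}.
\end{equation}

\emph{The claim for $\lambda=1$.}
By \eqref{eq:tight} and \eqref{eq:feast}, $\varphi\ge0$. Since
$\Ih(P^\circ)>C$, concavity gives
$\sum_{i\le t}\Ih(P_i)\ge(C+c\omega)t$ for some $c>0$. Hence
$\Lh(0,t)\gtrsim(R+\eta)t$ for all $t\le n$. Now add the second bound in
\eqref{eq:J}, in which $L_\lambda=\Ld$.

\emph{The claim for $\lambda=0$.}
Here $L_\lambda=\Lh$, so $\Lh(0,n)\ge K$. In the same way,
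\eqref{eq:tight}, \eqref{eq:feast}, and $\Id(P^\circ)>C$ give
$\Ld(t,n)\gtrsim(R+\eta)(n-t)$. Now add the first bound in \eqref{eq:J}.

\emph{The claim for $0<\lambda<1$.}
By \eqref{eq:tight}, Inequality~\eqref{eq:feast} reads
$\varphi(t)\ge(1-\lambda)\varphi(n)$. Taking $t=0$ and $t=n$ shows that
$\varphi(n)=0$, and hence $\varphi\ge0$. Concavity and
Lemma~\ref{lem:tilt} give
\begin{align*}
\Ih(P_i)&\ge C+(1-\omega)\bigl(\Ih(\pi(i))-C\bigr)\pm3\eta-\psi,\\
\Id(P_i)&\ge C+(1-\omega)\bigl(\Id(\pi(i))-C\bigr)
\mp3\eta(1-\lambda)/\lambda-\psi.
\end{align*}
The right sides, weighted by $1-\lambda$ and $\lambda$, sum to $C-\psi$.
Since $I_\lambda\le C$, both bounds are tight to within
$O(\psi)=o(\eta)$. The drift of $e$ per step thus lies in $[\eta,5\eta]$
under $P^+$ and in $[-5\eta,-\eta]$ under $P^-$.

By \eqref{eq:conc}, $e(t)\gtrsim e(s)$ if $P^+$ is used throughout
$(s,t]$, and $e(t)\lesssim e(s)$ if $P^-$ is. Moreover,
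$e(t)\approx e(s)$ within any one of Sub-blocks $1,\dots,B$, because
$\eta n_1\approx0$. Suppose that $\tau_b\le n$ and $e(\tau_b)<0$. Let
$b'<b$ be the last index with $e(\tau_{b'})\ge0$; it exists since
$e(0)=0$. Sub-blocks $b'+2,\dots,b$ use $P^+$, so
\[
e(\tau_b)\gtrsim e(\tau_{b'+1})\approx e(\tau_{b'})\ge0.
\]
The case $e(\tau_b)>0$ is symmetric. Hence $e(t)\approx0$ for all
$t\le\min\{\tau_B,n\}$.

If $\tau_B\ge n$, this gives $\Lh(0,n)\approx K$. If $\tau_B<n$, it
gives, with \eqref{eq:over}, $\varphi(n)=0$, and $\Ih\ge0$,
\[
R(n-\tau_B)\approx\varphi(\tau_B)+\eta w(\tau_B)
\le\bigl((1-\omega)C+\eta\bigr)(n-\tau_B).
\]
Thus $\tau_B\approx n$, and again $\Lh(0,n)\approx K$. Using
$\Lh(0,t)\gtrsim Rt+\eta w(t)$ and \eqref{eq:J}, we conclude that
\[
\lambda\bigl(\Lh(0,t)+\Ld(t,n)\bigr)
=\Lh(0,t)+L_\lambda(t,n)-(1-\lambda)\Lh(0,n)
\gtrsim\lambda K+(\eta-2\eta')w(t).
\]
This proves the claim.

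\emph{Conclusion.}
After time $n$, both $\Ih(P_i)$ and $\Id(P_i)$ are at least $C-o(1)$.
So $\Lh(0,n)\gtrsim K$, \eqref{eq:conc}, and \eqref{eq:over} imply
$\tau_B\lesssim n$, and in particular $\tau_B<n_0$. Likewise,
$\Ld(n,n_0)\gtrsim C\omega\sqrt n/2$.

Fix $b$, and let $t=\min\{\tau_b,n\}$, so that $t\approx\tau_b$. By
\eqref{eq:over} and \eqref{eq:claim},
\[
\Ld(\tau_b,n_0)\gtrsim K-k_b+\tfrac12\eta w(t)+\tfrac12C\omega\sqrt n.
\]
We have $k_b\le\Lambda\tau_b$ and $K-k_b\le\Lambda(\tau_B-\tau_b)$, so
\eqref{eq:ell} gives
$\ell_b\lesssim2\eta'\Lambda w(t)\le\frac12\eta w(t)$. As
$(\bar B+1)\gamma\approx0$, the tests \eqref{eq:test} hold, and $\set G$
occurs.

Lemma~\ref{lem:code} now yields codes with $\Pe\le\epsilon$ that carry
$\lfloor nC+r\sqrt n\rfloor$ bits in $n+o(\sqrt n)$ channel uses.
Padding covers the remaining blocklengths. Since $r<r^*(\epsilon)$ was
arbitrary, the lower bound in \eqref{eq:main} follows.

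\subsection{Converse Part}

Consider a code with $2^K$ messages, where $K$ need not be an integer.
Let $\set C$ be the event of correct decoding, and define
\[
V_i=h_i(Z^{i-1},S^{i-1},\cdot\,),\qquad U_i=f_i(M,T^{i-1},\cdot\,).
\]
Then $V_i$ is a function of $O^{i-1}$, and $A_i=(U_i,V_i)$ is a function
of $(M,O^{i-1})$. Given $(M,O^{i-1},Y^{i-1})$, the pair $(O_i,Y_i)$ has
law $\Gamma(\cdot|A_i)$.

For deterministic references $Q_1,\dots,Q_n$, let $\Ld$ and $\Lh$ now
denote sums of $\id^{Q_i}$ and $\ih^{Q_i}$. We need the following
variant of the Verd\'u--Han bound \cite{VH}: for every $0\le t\le n$ and
$\gamma>0$,
\begin{equation}\label{eq:cut}
\Pr\bigl[\set C,\ \Lh(0,t)+\Ld(t,n)\le K-\gamma\bigr]\le2^{-\gamma}.
\end{equation}
To prove it, run the same code on another channel, whose law is
$Q_i(o|v)\Gamma(y|o,v)$ for $i\le t$ and $Q_i(y)\Gamma(o|y,a)$ for
$i>t$. (Undefined conditional laws are chosen arbitrarily.) On that
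channel $Y^n$ is independent of $M$, so $\set C$ has probability
$2^{-K}$. By \eqref{eq:Gamma}, the likelihood ratio of the true law to
the new one is $2^{\Lh(0,t)+\Ld(t,n)}$. This proves \eqref{eq:cut}.

Use \eqref{eq:cut} at $t=0$ and $t=n$, with $Q_i=Q^*$ from
Lemma~\ref{lem:dual}. Writing $\imath_i^*$ for the value of $\imath^*$
at time $i$, we get
\begin{equation}\label{eq:star}
\Pr\Bigl[\set C,\ \sum_{i\le n}\imath_i^*\le K-\gamma\Bigr]
\le2^{1-\gamma}.
\end{equation}
The $\imath^*_i$ are bounded, and their conditional means are at most
$C$. If $K=nC+x$ with $x>0$, then Azuma's inequality and $\gamma=x/2$
give $1-\Pe\le\exp(-cx^2/n)+2^{1-x/2}$ for a constant $c>0$. This proves
the upper bound in \eqref{eq:all}.

Now let the channel be regular. Suppose that, for infinitely many $n$,
there are codes with $\Pe\le\epsilon$ and $K\ge nC+r\sqrt n$. We show
that $r\le r^*(\epsilon)$ by extracting a plan from them.

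\emph{Passing to the limit.}
For $t\in\{0,1/n,\dots,1\}$ define
\[
\Theta_n(t)=\frac1n\sum_{i\le nt}\delta_{A_i},\qquad
G_n'(t)=\frac1{\sqrt n}\sum_{i\le nt}
\bigl(\E[\imath_i^*|A_i,O_i]-\E[\imath_i^*|A_i]\bigr),
\]
where $\delta_a$ is the point mass at $a$, and interpolate linearly. Let
\[
G_n''=\frac1{\sqrt n}\sum_{i\le n}
\bigl(\imath_i^*-\E[\imath_i^*|A_i,O_i]\bigr),
\]
and let $\chi_n$ be the indicator of $\set C$. The paths of $\Theta_n$
are uniformly Lipschitz, and $G_n''$ has bounded variance. The process
$G_n'$ interpolates a martingale with increments $O(n^{-1/2})$, so
$\E|G_n'(t)-G_n'(s)|^4=O(|t-s|^2)$. The laws are therefore tight, and
along a subsequence $(\Theta_n,G_n',G_n'',\chi_n)$ converges in
distribution to some $(\Theta,G',G'',\chi)$. The limiting paths are
continuous, and $\Pr[\chi=1]\ge1-\epsilon$.

At the grid times, $G_n'$ and $(G_n')^2-\bar\nu'(\Theta_n)$ are
martingales, and they are uniformly integrable in $n$. Hence, in the
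filtration generated by $(\Theta,G')$, the process $G'$ is a martingale
with quadratic variation $\bar\nu'(\Theta(t))$. Write
$\Theta(t)=\int_0^t\dot\Theta(s)\,ds$ with $\dot\Theta$ progressively
measurable and PMF-valued. By the representation theorem for continuous
martingales with absolutely continuous quadratic variation
\cite[Thm.~3.4.2]{KS}, an extension of the filtered space carries a
Brownian motion $\beta$ with
\[
G'(1)=\int_0^1\sqrt{\bar\nu'(\dot\Theta(t))}\,d\beta(t).
\]

Given $(M,O^n)$, the summands of $G_n''$ are independent, centered, and
bounded. By the law of large numbers for martingales, the conditional
variance of $G_n''$ differs from $\bar\nu''(\Theta_n(1))$ by a term that
vanishes in probability. Passing to the limit in the conditional
characteristic function shows that, given $(\Theta,G')$, the law of
$G''$ is $\set N(0,\bar\nu''(\Theta(1)))$.

\emph{What correct decoding implies.}
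Let $x>0$. Since $\sum_i\imath_i^*\le nC+\sqrt n\,(G_n'(1)+G_n'')$,
Inequality~\eqref{eq:star} with $\gamma=x\sqrt n$ shows that
$\Pr[\chi_n=1,\ G_n'(1)+G_n''<r-x]\to0$. By the portmanteau theorem,
almost surely on $\{\chi=1\}$,
\begin{equation}\label{eq:limpay}
G'(1)+G''\ge r.
\end{equation}

Next fix $q\ge1$, an index $j\in\{0,\dots,q\}$, and references
$Q^{(1)},\dots,Q^{(q)}$ with rational entries. Put
\[
\bar\pi_l=q\bigl(\Theta(l/q)-\Theta((l-1)/q)\bigr),\qquad l=1,\dots,q.
\]
Apply \eqref{eq:cut} with $t=\lfloor jn/q\rfloor$, with $\gamma=xn$, and
with $Q_i=Q^{(l)}$ for $(l-1)n/q<i\le ln/q$. The law of large numbers
for martingales and the portmanteau theorem show that, almost surely on
$\{\chi=1\}$,
\[
\sum_{l\le j}d_0(\bar\pi_l,Q^{(l)})+\sum_{l>j}d_1(\bar\pi_l,Q^{(l)})
\ge qC.
\]
There are only countably many choices, so we may take the infimum over
the references. By \eqref{eq:golden}, almost surely on $\{\chi=1\}$,
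\begin{equation}\label{eq:limfeas}
(\bar\pi_1,\dots,\bar\pi_q)\ \text{satisfies \eqref{eq:feas}, for every }q.
\end{equation}
So \eqref{eq:limpay} and \eqref{eq:limfeas} hold together with
probability at least $1-\epsilon$. This statement involves only the law
of $(\Theta,G',G'')$. We may therefore assume that
$G''=\sqrt{\bar\nu''(\Theta(1))}\,\xi$, where $\xi$ is a standard
Gaussian independent of $(\Theta,G',\beta)$.

\emph{Forming a plan.}
Define a plan with $q+1$ stages by delaying these averages by one stage:
\[
\pi_1=P^*,\qquad\pi_{l+1}=\bar\pi_l,\qquad
\xi_l=\sqrt q\,\bigl(\beta(l/q)-\beta((l-1)/q)\bigr),\qquad l=1,\dots,q.
\]
Let $\xi_{q+1}$ be a new independent standard Gaussian, and let
$\xi_{q+2}=\xi$. The delay ensures the independence required of a plan.
Since $\Id(P^*)$ and $\Ih(P^*)$ are at least $C$, the realization is
feasible whenever \eqref{eq:limfeas} holds. By \eqref{eq:tight}, its
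payoff may then be computed with $\bar\nu',\bar\nu''$ in place of
$\nu',\nu''$.

As $q\to\infty$, the step function equal to $\pi_l$ on $((l-1)/q,l/q]$
converges to $\dot\Theta$ almost everywhere, by Lebesgue's
differentiation theorem. By the It\^o isometry and bounded convergence,
the payoff computed with $\bar\nu',\bar\nu''$ converges in probability
to $G'(1)+G''$. Hence $r-x\le r^*(\epsilon+x)$ for all small $x>0$.
Lemma~\ref{lem:cont} gives $r\le r^*(\epsilon)$, and
Theorem~\ref{th:main} is proved.

\subsection{Proof of Corollary~\ref{cor}}

A constant plan shows that
$r^*(\epsilon)\ge\sqrt{\nu_{\min}}\,\Phi^{-1}(\epsilon)$.

For an upper bound, take any plan. Given the past, each summand in
\eqref{eq:payoff} is a centered Gaussian of known variance. Filling in
independent Brownian bridges, we can thus write $\Xi=\beta(\vartheta)$,
where $\beta$ is a standard Brownian motion and
$\vartheta=q^{-1}\sum_j\nu(\pi_j)$. On a feasible realization, the
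average of the $\pi_j$ lies in $\Pi$ by concavity. Since $\nu$ is linear
on $\{I_\lambda=C\}$, we then have
$\vartheta\in[\nu_{\min},\nu_{\max}]$. Hence
\[
\Pr[\text{feasible},\ \Xi\ge r]\le
\Pr\Bigl[\max_{\nu_{\min}\le t\le\nu_{\max}}\beta(t)\ge r\Bigr].
\]
This proves Item~1.

Let $c=\Pr[\max_{t\le\nu_{\max}-\nu_{\min}}\beta(t)\le1]$, which is
positive. By the independence of the increments, the right side above is
at most $1-c\Pr[\beta(\nu_{\min})<r-1]$. Thus
$r^*(\epsilon)\le1+\sqrt{\nu_{\min}}\,\Phi^{-1}(\epsilon/c)$ for
$\epsilon<c$. Item~2 follows because
$\Phi^{-1}(\epsilon)^2\sim2\ln(1/\epsilon)$ as $\epsilon\downarrow0$.

For Item~3 we use a two-stage timid/bold plan \cite{WSA}. Let $\pi_1=P$.
Let $\pi_2\in\Pi$ attain $\nu_{\min}$ if $\xi_1>0$, and $\nu_{\max}$
otherwise. This plan is always feasible. Given $\xi_1=x$, its payoff is
Gaussian with mean $x\sqrt{\nu'(P)/2}$, and its variance is strictly
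smaller for $x>0$ than for $x<0$. Pairing $x$ with $-x$ shows that
$\Pr[\Xi>0]>1/2$, so $r^*(1/2)>0$.

\end{document}
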